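# Unique Harmonic Spectra for Sparse Random Graphs Down to Average Degree (1+ε) log n

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Zhang represent a graph by the unlabeled multiset of its pairwise spectral distances. For the harmonic distance, or effective resistance, this multiset is the harmonic spectrum. We prove that, with high probability, the exact harmonic spectrum determines $G(n,p)$ among all simple graphs whenever $p\to0$ and $np\ge(1+\varepsilon)\log n$. This is within a factor $1+\varepsilon$ of the connectivity threshold.

No spectral distance improves the order $\log n$, even on the giant component. For a constant $c_0>0$, if $np\to\infty$ and $np\le c_0\log n$, then with high probability the giant component has a non-isomorphic mate with the same multiset for every filter.

In the range of the uniqueness theorem we also show that, with high probability, the sandpile group has an element of order $\tau^{1-o(1)}$, where $\tau$ is the number of spanning trees.

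## 1 Introduction

A feature for learning on graphs has to forget the names of the vertices, and ideally it forgets nothing else. Verma and Zhang [1] proposed the family of graph spectral distances (FGSD) for this purpose. They showed that the *labeled* matrix of distances determines the graph. Their feature is built from the *multiset* of its entries, so the main uniqueness question is how much is lost when the positions of the entries are discarded.

We answer this question for sparse random graphs. Our contributions are as follows.

- **Uniqueness.** If $p\to0$ and $np\ge(1+\varepsilon)\log n$, then with high probability no non-isomorphic graph has the same exact harmonic spectrum as $G(n,p)$. The competing graph need not be random or sparse.
- **A matching order of magnitude.** For $np\to\infty$, uniqueness of the giant component fails with high probability when $np\le\frac14\log n$. It fails for all filters simultaneously when $np\le c_0\log n$.
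- **Structure of sparse Laplacians.** In the uniqueness range, the sandpile group is nearly cyclic, and the labeled resistances on any sufficiently large fraction of the vertices determine the graph.

The proof reads the resistances as rational numbers. After clearing denominators and reducing modulo a suitable integer, they become squared distances between points on a line. A second graph with the same spectrum would force short linear relations among these points. We show that few vertices take part in such relations, and then recover those vertices by an electrical argument.

## 2 Related Work

**Resistance spectra:** Baxter conjectured that the harmonic spectrum determines every graph, and counterexamples were soon found. Xu, Zhou and Pan [2] give this history and construct large families of mates. Uniqueness is known for special families, including complete bipartite graphs [3, 4]. We know of no earlier uniqueness theorem for $G(n,p)$ with $p\to0$.

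**Eigenvalue spectra:** Xiang [5] proved that the generalized spectrum determines $G(n,1/2)$ with high probability, also by arithmetic methods. Schwenk [6] and McKay [7] obtained cospectral trees by exchanging limbs, and Van de Berg and Van Werde [8] apply this method to sparse giant components. Our negative result combines it with the equal-sums-of-squares construction of [2].

**Methods:** Nguyen and Wood [9] found the limiting probability that the sandpile group of $G(n,1/2)$ is cyclic. We borrow their device of testing only the primes that divide an exposed minor [10]. Resistances modulo integers give the monodromy pairing [11]. Recognizing unlabeled distances by their polynomial relations goes back to Boutin and Kemper [12]. Our counting argument adapts ideas of Halász [13] and of Ferber, Jain, Luh and Samotij [14]. Theorem 4 concerns an inverse problem of the kind studied for planar networks in [15].

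## 3 Uniqueness of the Harmonic Spectrum

**Notations:** Graphs are simple and unweighted, and logarithms are natural. A connected graph $G$ on a set $V$ of $n$ vertices has adjacency matrix $A$ and Laplacian $L$, with orthonormal eigenvectors $\phi_k$ and eigenvalues $\lambda_k$. For a filter $f$, put
$$S_f(u,v)=\sum_{\lambda_k>0}f(\lambda_k)(\phi_k(u)-\phi_k(v))^2 .$$
Let $\mathcal R_f(G)$ be the multiset of these values over unordered pairs of distinct vertices. For $f(\lambda)=1/\lambda$ we write $R_G(u,v)$ and $\mathcal R(G)$. Resistances between different components are infinite. "Whp" means with probability tending to one.

In Theorems 1–4, $G\sim G(n,p)$, $\varepsilon>0$ is fixed, and
$$d:=np\ge(1+\varepsilon)\log n,\qquad p\to0. \tag{1}$$

**Theorem 1 (Uniqueness of the Harmonic Spectrum)** *Assume (1). Whp every graph $H$ with $\mathcal R(H)=\mathcal R(G)$ is isomorphic to $G$.*

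The proof has three ingredients. A *harmonic labeling modulo $M$* is a map $x:V\to\mathbb Z/M$ with $Lx=0$. It is *primitive* if its differences generate $\mathbb Z/M$.

A vertex $u$ is *dependent* if there is a set $T_u$ of at most five other vertices with the following property: modulo each maximal prime power dividing $M$, the value $x(u)$ is a linear combination of the $x(v)$, $v\in T_u$, with coefficients in $\{-3,\dots,3\}$. The coefficients may change with the prime.

**Theorem 2 (Few Short Relations)** *Assume (1). For every $\gamma\in(0,1)$ there are integers $B,M_0$ such that whp the following holds for every primitive harmonic labeling whose modulus $M$ is prime or at most $n^{2B}$.*

*(a) If $M\ge M_0$, every level set has fewer than $\gamma n$ vertices.*

*(b) If $M\ge n^B$, fewer than $\gamma n$ vertices are dependent.*

The sandpile group $\operatorname{Jac}(G)$ consists of the integer vectors with sum zero, modulo $L\mathbb Z^V$. Its order is the number $\tau(G)$ of spanning trees. Write its invariant factors as $s_1,\dots,s_{n-1}$, with $s_{k+1}\mid s_k$.

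**Theorem 3 (Near Cyclicity)** *Assume (1). Whp $s_1(G)=\tau(G)^{1-o(1)}$.*

**Theorem 4 (Recovery of Hidden Vertices)** *Assume (1). There is $\gamma=\gamma(\varepsilon)>0$ such that whp the following holds. If a connected $n$-vertex graph $H$ shares with $G$ a set $W$ of at least $(1-\gamma)n$ vertices, and $R_H=R_G$ on $W\times W$, then $H\cong G$.*

Below the connectivity threshold, the natural question concerns the largest component.

**Theorem 5 (Failure at Lower Density)** *There is an absolute constant $c_0>0$ with the following property. Let $np\to\infty$, and let $G_1$ be the largest component of $G(n,p)$.*

*(a) If $np\le\frac14\log n$, then whp some $H\not\cong G_1$ has $\mathcal R(H)=\mathcal R(G_1)$.*

*(b) If $np\le c_0\log n$, then whp some $H\not\cong G_1$ has $\mathcal R_f(H)=\mathcal R_f(G_1)$ for every $f$.*

## 4 Proof of Theorem 1

Write $e(S,T)=\mathbf 1_S^TA\mathbf 1_T$. Let $\operatorname{vol}S$ be the sum of the degrees in $S$, and let $N(S)$ be the set of vertices with a neighbor in $S$.

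**Lemma 1 (Typical Graphs)** *Under (1), there are constants $c,C>0$, depending only on $\varepsilon$, such that whp:*

1. *All degrees lie in $[cd,Cd]$, and $|e(S,T)-p|S||T||\le C\sqrt{d|S||T|}$ for all $S,T$.*
2. *$G$ is connected and $\log\tau(G)=(1+o(1))\,n\log d$.*
3. *For every nonempty $W$, at most $4C^2n^2/(d|W|)$ vertices have fewer than $p|W|/2$ neighbors in $W$.*
4. *For each fixed $\delta>0$ and a suitable $\beta=\beta(\delta,\varepsilon)\in(0,1)$, every set with $|S|\le\beta/p$ has $|N(S)|\ge(1-\delta)\operatorname{vol}S$.*

**Proof:** The degree bounds follow from Chernoff's inequality. For $d\ge\log n$, whp $\|A-p\mathbf 1\mathbf 1^T\|=O(\sqrt d)$ [16, Theorem 5.2], which completes item 1. It also puts all but one of the eigenvalues of $L$ in $[cd/2,2Cd]$, so the matrix-tree theorem gives item 2. Item 3 is item 1 applied to $W$ and the exceptional set.

For item 4, fix $S$ of size $s\le\beta/p$, and let $X_v$ count the neighbors of $v$ in $S$. Then $\operatorname{vol}S-|N(S)|=\sum_v(X_v-1)_+$. The vertices of $S$ contribute at most $e(S,S)=o(ds)$. The other terms are independent, and with $\theta=(sp)^{-1/2}$,
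$$\mathbb E\,\theta^{(X_v-1)_+}\le1+\sum_{k\ge2}(sp\theta)^k/k!\le1+sp.$$
Their sum exceeds $\delta cds/2$ with probability at most $e^{sd}\beta^{\delta cds/4}$. For small $\beta$ this is at most $n^{-2s}$, and a union bound applies. ∎

We now derive Theorem 1 from Theorems 2–4. Take $\gamma\le1/4$ from Theorem 4, and $B$ from Theorem 2. Suppose $\mathcal R(H)=\mathcal R(G)$. Then $H$ is connected and has $n$ vertices. Fix a resistance-preserving bijection $\pi$ from the vertex pairs of $H$ to those of $G$.

**Step I: A large common modulus.** Every resistance of $G$, and hence of $H$, is at least $1/(Cd)$. By Foster's identity, the resistances of the edges of $H$ sum to $n-1$. Thus $H$ has at most $Cdn$ edges. Bounding $\tau(H)$ by the product of the degrees gives $\tau(H)\le(2Cd)^n$.

For either graph, fix a root $o$, and let $\Gamma$ be the inverse of the Laplacian with row and column $o$ deleted. The least common denominator of its entries is $s_1$, and
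$$2\Gamma_{uv}=R(u,o)+R(v,o)-R(u,v).$$
So $s_1\in\{\sigma,2\sigma\}$, where $\sigma$ is the least common denominator of the spectrum. Put
$$M_1=\gcd\big(s_1(G)/s_2(G),\ s_1(H)/s_2(H)\big).$$
Comparing valuations and using Theorem 3,
$$M_1\ge\frac{\sigma}{s_2(G)s_2(H)}\ge\frac{\sigma^3}{\tau(G)\tau(H)}\ge d^{(1-o(1))n}.$$

**Step II: Resistances become squares.** Let $q^a$ be a maximal prime power dividing $M_1$. For either graph, the Smith form shows that the integer matrix $s_1\Gamma$ is nonzero modulo $q$, and that its $2\times2$ minors vanish modulo $q^a$. As it is symmetric, some diagonal entry $s_1\Gamma_{ii}=s_1R(i,o)$ is a unit modulo $q$. In particular $s_1/\sigma$ is a unit.

Let $x$ be column $i$ of $s_1\Gamma$, extended by $x(o)=0$. This is a primitive harmonic labeling modulo $q^a$. The vanishing minors give, for some unit $\kappa$,
$$\sigma R(u,v)\equiv\kappa\,(x(u)-x(v))^2\pmod{q^a}. \tag{2}$$

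Heron's polynomial $\mathcal H(a_1,a_2,a_3)=\sum_i a_i^2-2\sum_{i<j}a_ia_j$ satisfies
$$\mathcal H(\xi_1^2,\xi_2^2,\xi_3^2)=\prod_{\pm,\pm}(\xi_1\pm\xi_2\pm\xi_3).$$
Take any three vertices of $H$. By (2) for $H$, the polynomial vanishes modulo $q^a$ on their three scaled resistances. Suppose $\pi$ sends their pairs to $u_1v_1,u_2v_2,u_3v_3$, and put $\xi_i=x(u_i)-x(v_i)$, using the labeling of $G$. By (2) for $G$, some choice of signs gives
$$\xi_1\pm\xi_2\pm\xi_3\equiv0\pmod{q^{\lceil a/4\rceil}}. \tag{3}$$

The product of the moduli in (3) is at least $M_1^{1/4}>n^B$. It therefore has a divisor $M\ge n^B$ that is prime or at most $n^{2B}$. By the Chinese remainder theorem, the labelings of $G$ combine into a primitive harmonic labeling modulo $M$.

Let $W$ be the set of vertices that are not dependent for this labeling. Theorem 2(b) gives $|W|>(1-\gamma)n$. By (3), no vertex of $W$ lies in exactly one of the three image pairs of a triple of $H$.

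**Step III: The bijection comes from vertices.** Let $u,v\in W$ and $\pi(ij)=uv$. For every $l\notin\{i,j\}$, both $u$ and $v$ must occur again in $\pi(il)$ or $\pi(jl)$. Neither of these pairs equals $uv$, so one contains $u$ and the other contains $v$. Hence $\pi$ maps the $2(n-2)$ other pairs meeting $ij$ onto the $2(n-2)$ other pairs meeting $uv$.

For fixed $u\in W$, the pairs $\pi^{-1}(uv)$, $v\in W\setminus\{u\}$, therefore intersect one another. There are more than three of them, so they share a vertex $\iota(u)$. If $\iota(u)=\iota(v)$ with $u\ne v$, that vertex would lie in at least $2(|W|-2)>n-1$ pairs. So $\iota$ is injective, and $\pi^{-1}(uv)=\iota(u)\iota(v)$ for all distinct $u,v\in W$. Theorem 4 now gives $H\cong G$. ∎

## 5 Proof of Theorem 2

We first show that every primitive harmonic labeling has well-spread sums on some set of vertices. A first-moment count then excludes labelings with many dependent vertices.

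**Lemma 2 (Supports)** *Under (1):*

*(a) For some constant $\eta>0$, whp every nonconstant harmonic labeling, of any modulus, has all level sets smaller than $(1-\eta)n$.*

*(b) For each $\beta\in(0,1)$ there is $\eta'>0$ such that whp the following holds. If $|Z|\le\eta'n$, $\psi\in\mathbb R^V$ is supported in $Z$, and $(A\psi)(w)\in\{0,1\}$ for every $w\notin Z$, then $|\operatorname{supp}\psi|\le\beta/p$.*

**Proof:** Call a vector *wide* if its support is larger than $\beta/p$. Work over any field with $\Sigma=\{0\}$, or over $\mathbb R$ with $\Sigma=\{0,1\}$.

Fix a wide $\psi$, and let $a$ have independent Bernoulli$(p)$ entries. Choose $\lceil\beta/(2p)\rceil$ coordinates of the support, with values of equal sign when $\Sigma=\{0,1\}$, and condition on the other entries of $a$. The probabilities of having zero, one and two ones among the chosen coordinates are each at least a constant $c_\beta>0$. Along a chain $\emptyset\subset\{v\}\subset\{v,v'\}$, the value $a\cdot\psi$ cannot stay in $\Sigma$. Averaging over chains gives $\mathbb P(a\cdot\psi\in\Sigma)\le1-c_\beta$.

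Now fix $Z$, with $|Z|\le\eta'n$, and $\lfloor n/4\rfloor$ rows of $A$ indexed outside $Z$. Their restrictions to $Z$ are independent. We claim that, for small $\eta'$,
$$\mathbb P(\text{some wide }\psi\text{ on }Z\text{ has all its row products in }\Sigma)\le e^{-c_\beta n/5}. \tag{4}$$
To see this, specify the set $I$ of rows at which the rank increases, and the products of $\psi$ with these rows. There are at most $\sum_{i\le\eta'n}\binom ni2^i$ choices. Before exposing a row outside $I$, choose a wide vector with the specified products on the earlier rows of $I$. The new row must lie in the span of those rows, so its product with this vector must be in $\Sigma$. This has conditional probability at most $1-c_\beta$, and (4) follows. A union bound over $Z$ proves (b).

For (a), suppose there is a counterexample. Subtract a constant and take a multiple of prime order $q$. We obtain a nonzero harmonic vector over $\mathbb F_q$ whose support $Z$ has size at most $\eta n$. Take $\beta$ from Lemma 1(4) with $\delta=1/3$. If $|Z|\le\beta/p$, at least $\operatorname{vol}(Z)/3>|Z|$ vertices have exactly one neighbor in $Z$. One of them is outside $Z$, contradicting harmonicity.

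For each fixed larger $Z$, apply (4) over $\mathbb Q$ to a first batch of rows. Outside the exceptional event, some coordinate vanishes on their entire rational kernel. Choose a nonzero minor of maximal size. If $q$ does not divide it, the same coordinate vanishes on the kernel modulo $q$, so no kernel vector has support $Z$. The minor is at most $n!$ in absolute value, so it has at most $n^2$ prime divisors. For each of them, apply (4) to a second batch of rows. A union bound over $Z$ finishes the proof when $\eta$ is small. ∎

For a labeling $x$ and independent uniform elements $u_i,v_i$ of $W$, define
$$r_k(W)=\mathbb P\big(x(u_1)+\dots+x(u_k)=x(v_1)+\dots+x(v_k)\big).$$

**Lemma 3 (Halász Gain)** *Assume the conclusion of Lemma 2(a). Given $j,g$, there is $\ell=\ell(j,g,\eta)$ such that every primitive harmonic labeling modulo $M$ satisfies*
$$r_\ell(W)\le1/M+e^{-g}r_j(W)\qquad\text{whenever }|W|\ge(1-\eta/2)n.$$

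**Proof:** Let $\mu$ be the law of $x(u)$ for uniform $u\in W$. Then $r_k(W)=M^{-1}\sum_t|\hat\mu(t)|^{2k}$. Put $T_\delta=\{t:1-|\hat\mu(t)|^2\le\delta\}$. Since
$$1-|\hat\mu(t)|^2=2\,\mathbb E\sin^2\big(\pi t(x(u)-x(v))/M\big),$$
the square root of this quantity is subadditive in $t$. So the $k$-fold sumset $kT_\delta$ lies in $T_{k^2\delta}$.

For $t\ne0$, the labeling $tx$ is nonconstant. The mean of $|\hat\mu|^2$ over the subgroup generated by $t$ is thus $\mathbb P(tx(u)=tx(v))\le1-\eta/2$. Hence $T_{\eta/4}$ contains no nontrivial subgroup.

Take $\delta=\eta/(4k^2)$. As $kT_\delta$ contains $0$, its stabilizer is trivial. Kneser's theorem [17] then gives $|kT_\delta|\ge k(|T_\delta|-1)$. Also $|T_{\eta/4}|\le2^jMr_j(W)$. Splitting the Fourier sum at $T_\delta$,
$$r_\ell(W)\le1/M+\big(2^j/k+(1-\delta)^{\ell-j}\big)r_j(W).$$
Choose $k$ large, and then $\ell$ large. ∎

Fix $B=\lceil512/\gamma\rceil$, $j=2B+1$ and $Q=n^{2B+2}$. Call $M$ *admissible* if it is prime or at most $n^{2B}$, and put $M_*=\min(M,n^{2B})$.

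To avoid a union bound over large primes, we round labelings into $\mathbb Z/Q$, where $|\cdot|$ denotes distance to zero. For $y:V\to\mathbb Z/Q$, let $\rho_k(y,W)$ be the largest probability that $y(u_1)+\dots+y(u_{2k})$ lies in a cyclic interval of $4n+1$ elements. Here the $u_i$ are again independent and uniform in $W$. Call $y$ *almost harmonic* if $|(Ly)(u)|\le2n$ for every $u$.

**Lemma 4 (Rounding)** *Let $x$ have admissible modulus $M$, and take at most three pairs $(W,k)$ with $k\le n$. There is $y:V\to\mathbb Z/Q$ such that:*

1. *Every integer relation $\sum c_vx(v)=0$ implies $|\sum c_vy(v)|\le\sum|c_v|$. In particular, $y$ is almost harmonic if $x$ is harmonic.*
2. *For the given pairs, $\rho_k(y,W)=O(r_k(W)+1/M_*)$, with an absolute constant.*

*If $M\le n^{2B}$, then $y$ depends only on $x$.*

**Proof:** Put $y(v)=\lfloor Q\{tx(v)/M\}\rfloor$, where braces denote the fractional part. Item 1 holds for every $t$.

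Let $Y,Y'$ be independent $k$-fold sums of values of $y$ on $W$. Cut $\mathbb Z/Q$ into intervals of length $n$. Confining $Y+Y'$ to an interval of $4n+1$ elements leaves $O(1)$ values for the sum of their interval indices. Cauchy–Schwarz therefore gives $\rho_k=O(\mathbb P(|Y-Y'|\le n))$.

If $|Y-Y'|\le n$, then $tz/M$ is within $2n/Q$ of an integer, where $z$ is the difference of the corresponding sums of $x$. For $M\le n^{2B}$ take $t=1$, which forces $z=0$. For a larger prime take $t$ uniform. Each $z\ne0$ then meets the condition with probability at most $4n/Q+1/M\le2/M_*$. Markov's inequality gives one $t$ for all three pairs. ∎

**Lemma 5 (Exposing Rows)** *Fix $y$, an order on $V$, and a set $U$. For each $u\in U$, fix $k_u$ and a nonempty set $W_u$ of vertices preceding $u$. The probability that $y$ is almost harmonic and each $u\in U$ has at least $2k_u$ neighbors in $W_u$ is at most*
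$$\prod_{u\in U}(1-p)^{-2k_u}\rho_{k_u}(y,W_u).$$

**Proof:** Process the vertices from last to first, exposing at each vertex its edges to earlier vertices. At $u\in U$, condition also on its edges outside $W_u$. Put $m=|W_u|$, $k=2k_u$ and $\rho=\rho_{k_u}(y,W_u)$.

A neighbor set of size $s\ge k$ splits into an $(s-k)$-set and an ordered $k$-tuple in $s!/(s-k)!$ ways. So the number of such sets satisfying the constraint at $u$ is at most
$$\binom m{s-k}\rho\,m^k\frac{(s-k)!}{s!}\le\rho\binom{m+k}s .$$
Summing with weights $p^s(1-p)^{m-s}$ gives at most $(1-p)^{-k}\rho$. ∎

**Choice of order:** Let $W_{\prec u}$ be the part of $W$ preceding $u$. Let $U(W)$ be the set of vertices $u$ with at least $2j$ neighbors in $W_{\prec u}$. An order *suits* $W$ if
$$|V\setminus U(W)|\le\frac{C_1n^2}{d|W|},\qquad \prod_{u\in U(W)}\frac{|W|}{|W_{\prec u}|}\le e^{C_1n}. \tag{5}$$

For a graph satisfying Lemma 1 and any given $W$, a uniform order suits $W$ with probability at least $3/4$, provided $C_1=C_1(j,\varepsilon)$ is large. Indeed, a vertex with $t$ neighbors in $W$ lies outside $U(W)$ with probability at most $2j/(t+1)$. Also $\mathbb E\log(|W|/\max(1,|W_{\prec u}|))\le2$. Lemma 1(3) and Markov's inequality give the claim.

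Below, a counterexample supplies at most two sets $W$. We choose them first and then draw an independent order. At the cost of a factor two in probability, it is thus enough to bound, uniformly over fixed orders, the probability of a counterexample whose sets are suited.

We apply Lemma 5 with $W_u=W_{\prec u}$, using
$$\rho_j(y,W_{\prec u})\le(|W|/|W_{\prec u}|)^{2j}\rho_j(y,W).$$
By (5), these extra factors multiply to $e^{O(n)}$. Summing over the possible sets $W$ and $U(W)$ also costs $e^{O(n)}$.

Fix $K\ge1$ with $C_1/K\le\min(\eta/8,\gamma/128)$, and put $m_0=\lceil Kn/\log n\rceil$.

**Lemma 6 (Harmonic Labelings Are Spread)** *There is a constant $g$ such that whp every primitive harmonic labeling of admissible modulus has a set $W$ with $|W|\ge m_0$ and $r_j(W)\le e^g/M_*$.*

**Proof:** Implied constants in this proof do not depend on $g\ge1$. Take $\ell$ from Lemma 3. Since $p\to0$, we have $(1-p)^{-2\ell}\le2$ for large $n$.

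Suppose $x$ is a counterexample. Let $W_0$ minimize $r_j$ among sets of size at least $m_0$, and let $W_1$ minimize it among sets of size at least $(1-\eta/4)n$. Put $h_i=\lceil-\log r_j(W_i)\rceil$, so that $0\le h_1\le h_0\le2B\log n$.

Consider an order that suits $W_0$ and $W_1$. Let $W'$ consist of the members of $W_1$ outside the last $\lfloor\eta n/4\rfloor$ positions. Then $r_j(W')\le4^jr_j(W_1)$, and by assumption $1/M_*<e^{-g}r_j(W_i)$. Lemmas 3 and 4 give an almost harmonic $y$ with
$$\rho_j(y,W_i)=O(e^{-h_i}),\qquad \rho_\ell(y,W')=O(e^{-h_1-g}). \tag{6}$$

We count the possible $y$ for given $h_0,h_1$. Put $h(m)=h_1$ for $m\ge(1-\eta/4)n$, and $h(m)=h_0$ otherwise. A *pivot* of a tuple $(u_1,\dots,u_j,v_1,\dots,v_j)$ is a vertex that occurs exactly once in it. In a set of size $m\ge m_0$, the fraction of tuples with no pivot is $O(m^{-j})=o(n^{-2B})$. So every such set contains at least $\frac12e^{-h(m)}m^{2j}$ tuples that have a pivot and satisfy
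$$\Big|\sum_i y(u_i)-\sum_i y(v_i)\Big|\le2j. \tag{7}$$

Starting from $V$, repeatedly choose a tuple with a pivot in the current set and delete its first pivot, until $m_0$ vertices remain. Taking products over $m_0<m\le n$:

- There are at most $\prod m^{2j}$ such sequences of tuples.
- Each of our labelings $y$ satisfies (7) along at least $\prod\frac12e^{-h(m)}m^{2j}$ sequences.
- Each sequence is compatible with at most $Q^{m_0}(4j+1)^n=e^{O(n)}$ labelings, as one sees by restoring the pivots in reverse order.

By double counting, the number of possible $y$ is at most
$$\exp\big(nh_1+(1-\eta/4)n(h_0-h_1)+O(n)\big). \tag{8}$$

**Case I: $h_0-h_1\ge\eta g/10$.** In Lemma 5, use $W_0$ for the vertices of $U(W_0)$, of which there are at least $(1-\eta/8)n$. Use $W_1$ for the remaining vertices of $U(W_1)$. Only $O(n/\log n)$ vertices are unused, and $h_1=O(\log n)$. By (6), each $y$ has probability at most
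$$\exp\big(-nh_1-(1-\eta/8)n(h_0-h_1)+O(n)\big).$$
The product with (8) is at most $\exp(-\eta^2gn/80+O(n))$.

**Case II: $h_0-h_1<\eta g/10$.** By Lemma 1(3), at least $\eta n/5$ of the last $\lfloor\eta n/4\rfloor$ vertices have at least $2\ell$ neighbors in $W'$. Use $(W',\ell)$ for them, and $W_1$ for the remaining vertices of $U(W_1)$. By (6), each $y$ has probability at most
$$\exp\big(-nh_1-\eta gn/5+O(n)\big).$$
The product with (8) is at most $\exp(-\eta gn/10+O(n))$.

For large $g$, both products are at most $e^{-n}$. There are $O(\log^2n)$ pairs $(h_0,h_1)$, so the lemma follows. ∎

**Completing the proof:** Given $x$, take $W$ from Lemma 6 and round $x$ so that $\rho_j(y,W)=O(1/M_*)$. By Lemma 5 and the choice of $K$, a fixed $y$ is almost harmonic, with such a suited set $W$, with probability at most
$$e^{O(n)}M_*^{-(1-\gamma/128)n}. \tag{9}$$

For (b), suppose $\gamma n$ vertices are dependent. Select each with probability $1/2$, and keep a selected $u$ if no member of $T_u$ is selected. Taking expectations, there is a set $P$ of $m=\lceil\gamma n/64\rceil$ dependent vertices with $T_u\cap P=\emptyset$ for all $u\in P$.

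An admissible modulus has $O(\log n/\log\log n)$ prime factors. So the sets $T_u$ and their coefficients can be chosen in at most $n^{6m}$ ways. If $M\le n^{2B}$, the values of $x$ outside $P$ then determine $x$, and hence $y$. If $M$ is a larger prime, the values of $y$ outside $P$ leave $e^{O(n)}$ choices for $y$, and $Q=n^2M_*$. For each value of $M_*$, the number of possible $y$ is therefore at most
$$e^{O(n)}n^{3n}M_*^{(1-\gamma/64)n}.$$
Since $M_*\ge n^B$, the product with (9) is at most $e^{O(n)}n^{-n}$. Summing over $M_*$ proves (b).

For (a), primes above $n^{2B}$ are covered by (b), because a vertex that shares its value with another is dependent. For $M\le n^{2B}$, at most $2^nM^{n-\gamma n+1}$ labelings have a level set of size at least $\gamma n$. The product with (9) is at most $(O(1)M^{-\gamma/2})^n$. Its sum over $M\ge M_0$ is $o(1)$ for large $M_0$. ∎

## 6 Proof of Theorem 3

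Add a uniform non-edge $uv$ to $G$ to obtain $G'$. Put $b=e_u-e_v$, so that $L'=L+bb^T$. Both graphs are uniform given their edge counts, and these binomial counts differ by one. Hence their laws are at total variation distance $o(1)$. Given $G'$, the pair $uv$ is a uniform edge of it.

The quotients $\operatorname{Jac}(G)/\langle b\rangle$ and $\operatorname{Jac}(G')/\langle b\rangle$ coincide. Invariant factors interlace under a quotient by one element, so
$$s_{k+1}(G)\mid\gcd(s_k(G),s_k(G')).$$

A surjection $\operatorname{Jac}(G)\to\mathbb Z/s_1(G)$ gives a primitive harmonic labeling $x$. Choose it as a function of $G$ alone, and choose $x'$ as a function of $G'$ alone in the same way. Modulo $s_{k+1}(G)$,
$$(b\cdot x)(b\cdot x')=x^T(L'-L)x'=0.$$
Therefore $s_{k+1}(G)$ divides $\gcd(s_k(G),b\cdot x)\gcd(s_k(G'),b\cdot x')$, and
$$\log\frac{\tau(G)}{s_1(G)}\le\sum_k\log\gcd(s_k(G),b\cdot x)+\sum_k\log\gcd(s_k(G'),b\cdot x'). \tag{10}$$

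Fix $\gamma$, and consider a graph satisfying Lemma 1 and Theorem 2. Every prime power $q^i\ge M_0$ has an admissible divisor that is at least $M_0$. So the level sets of a primitive harmonic labeling modulo $q^i$ have fewer than $\gamma n$ vertices. A uniform non-edge lies inside a level set with probability at most $2\gamma$. The same holds for a uniform edge, because the level sets $S$ satisfy
$$\sum_Se(S,S)\le\sum_S\big(p|S|^2+C\sqrt d\,|S|\big)\le(\gamma+o(1))dn.$$

Now $\log\gcd(s,t)$ is the sum of $\log q$ over the prime powers $q^i$ dividing both $s$ and $t$. Those below $M_0$ contribute $O_\gamma(1)$. Conditionally on its own graph being typical, each sum in (10) thus has expectation at most $(2\gamma+o(1))n\log d+O_\gamma(n)$.

By Markov's inequality, $\log(\tau/s_1)\le\sqrt\gamma\,n\log d$ with probability $1-O(\sqrt\gamma)-o(1)$. Since $\gamma$ is arbitrary, Lemma 1(2) completes the proof. ∎

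## 7 Proof of Theorem 4

For a proper subset $W$, put $Z=V\setminus W$, let $F$ be the $W\times Z$ block of $A$, and let $\Theta=L_{ZZ}^{-1}$. The matrix $\Omega=\Theta F^T$ is row-stochastic: its rows are the hitting distributions on $W$ of random walk. The Schur complement
$$\Lambda=L_{WW}-F\Theta F^T$$
is a weighted Laplacian. Completing the square gives, for every vector $D$ with sum zero,
$$D^TL^+D=D_Z^T\Theta D_Z+(D_W+\Omega^TD_Z)^T\Lambda^+(D_W+\Omega^TD_Z). \tag{11}$$
In particular $\Lambda$ has the same resistances on $W$ as $G$, and these determine $\Lambda$ by double centering [1, Theorem 1]. Primed symbols will refer to $H$.

Among all identifications of vertices of $G$ and $H$ that preserve resistances, choose one with the largest domain $W_0$. Put $z_0=n-|W_0|\le\gamma n$. If $z_0=0$, the Laplacians agree and we are done. Otherwise we construct a larger domain.

**Step I: Make the visible blocks equal.** For the set $W_0$, the matrix $E=F\Theta F^T$ is positive semidefinite and entrywise nonnegative. Moreover,
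$$\operatorname{tr}E=\sum_{z,w}F_{wz}\Omega_{zw}\le z_0 .$$
The same holds for $E'$. Remove from $W_0$ the at most $2z_0$ vertices with $E_{ww}\ge1$ or $E'_{ww}\ge1$, and call the remainder $W$.

On $W\times W$, both matrices have entries in $[0,1)$. Their difference is integral, because the two Schur complements agree. So the difference vanishes, and $L_{WW}=L'_{WW}$.

From now on all blocks refer to this $W$. We have $|Z|\le3z_0$ and $\Lambda=\Lambda'$, and hence
$$F\Theta F^T=F'\Theta'F'^T,\qquad F\mathbf 1=F'\mathbf 1. \tag{12}$$
Since $\Theta,\Theta'$ are positive definite, $F$ and $F'$ have the same column space. Write $F'=F\Psi$.

Put $\delta=c/(100C)$, and take $\beta$ from Lemma 1(4). If $\gamma$ is small, Lemma 2(b) shows that every column of $\Psi$, and every vector in $\ker F$, has support of size at most $\beta/(2p)$.

**Step II: Set aside poorly visible vertices.** Choose a maximal $X\subseteq Z$ subject to
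$$|X|\le\beta/p,\qquad |N(X)\cap W|\le(1-2\delta)\operatorname{vol}X.$$
Lemma 1(4) gives $\operatorname{vol}X\le|Z|/\delta$. Hence $|X|=o(|Z|)$, and $|X|\le\beta/(2p)$ if $\gamma$ is small.

Let $S\subseteq Z\setminus X$ with $|S|\le\beta/(2p)$. By maximality, $S$ has at least $(1-2\delta)\operatorname{vol}S$ neighbors in $W\setminus N(X)$. At least $(1-4\delta)\operatorname{vol}S$ of these have exactly one neighbor in $S$. So every $\psi\in\mathbb R^Z$ with $|\operatorname{supp}\psi|\le\beta/(2p)$ satisfies
$$|\operatorname{supp}F\psi|\ge(1-4\delta)\operatorname{vol}(\operatorname{supp}\psi\setminus X). \tag{13}$$
In particular, every vector in $\ker F$ vanishes outside $X$. We may thus cancel a left factor $F$ from an equation, provided we read only the rows outside $X$.

**Step III: Match most hidden vertices.** Cancelling $F$ in $F\Psi\mathbf 1=F\mathbf 1$ shows that each row $z\notin X$ of $\Psi$ has sum one. Let $n_z\ge1$ be its number of nonzero entries. Sum (13) over the columns of $\Psi$. As $F'$ is a 0–1 matrix,
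$$(1-4\delta)\sum_{z\in Z\setminus X}n_z\deg z\le\mathbf 1^TF'\mathbf 1=\mathbf 1^TF\mathbf 1\le\operatorname{vol}Z.$$
It follows that $\sum_{z\in Z\setminus X}(n_z-1)\deg z\le5\delta\operatorname{vol}Z+\operatorname{vol}X$. So at most $(1/20+o(1))|Z|$ of these rows have $n_z\ge2$.

The set $Y=\{z\in Z\setminus X:n_z=1\}$ therefore has size at least $0.8|Z|$. For $z\in Y$, row $z$ of $\Psi$ is the unit vector at some $h(z)\in Z'$. Cancel $F$ in the first equation of (12), then transpose and cancel it again. For $z,z'\in Y$ this gives
$$\Omega_{z,\cdot}=\Omega'_{h(z),\cdot},\qquad \Theta_{zz'}=\Theta'_{h(z)h(z')}.$$

By (11), extending the identification by $z\mapsto h(z)$ preserves all resistances on $W\cup Y$. The extension is injective, since distinct vertices have positive resistance. It omits at most $0.2|Z|\le0.6z_0$ vertices, which contradicts the choice of $W_0$. ∎

## 8 Proof of Theorem 5

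**Lemma 7 (McKay [7])** *There are non-isomorphic rooted trees $X,Y$ of equal order such that, for every rooted tree $T$, identifying the root of $T$ with that of $X$ or of $Y$ gives the same Laplacian spectrum.*

A copy of a rooted tree in a graph is *pendant* if its non-root vertices meet no further edges.

**Lemma 8 (Pendant Copies)** *Fix a rooted tree with $s\ge1$ non-root vertices. If $d=np\to\infty$ and $d\le(\log n)/s$, then whp $G_1$ contains a pendant copy whose root degree is at least four and has a prescribed parity.*

**Proof:** The number of such copies in $G(n,p)$ has mean $\mu=\Theta(nd^se^{-sd})\to\infty$. Vertex-disjoint pairs contribute $(1+o(1))\mu^2$ to the second moment. Two distinct intersecting copies have a connected union and prescribe all edges at $s+1$ or more vertices. Such pairs contribute $O(nd^{2s}e^{-(s+1)d})=o(\mu)$. So the count is $(1+o(1))\mu$ whp.

Given a copy, its root lies in the largest component of the remaining graph with probability $1-o(1)$. By Markov's inequality, whp only $o(\mu)$ copies lie outside $G_1$. ∎

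**Case I: The harmonic distance.** Consider two rooted trees. One consists of two paths of length two from the root. In the other, the root has one leaf child and one child carrying two leaves. Both have two vertices at depth one and two at depth two.

By Lemma 8 with $s=4$, whp $G_1$ contains a pendant copy of the first with odd root degree, and of the second with even root degree. Both root degrees are at least four, so the copies are disjoint. Exchange them.

The resistance from a vertex of a pendant tree to an outside vertex is its depth plus the resistance from the root. The resistances inside each tree move with it. So the spectrum is unchanged.

Now count the vertices of degree three that have two leaf neighbors and a third neighbor of even degree. The exchange lowers this count by one, so the new graph is not isomorphic to $G_1$.

**Case II: All filters.** Apply Lemma 7 with $T$ a single vertex and a single edge. It shows that $X$ and $Y$ have the same $\det(L-zI)$, and the same minor obtained by deleting the root. Hence eliminating their non-root vertices from $L-zI$ gives the same Schur complement at the root.

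Take a root with three children, each having four children called *slots*. Identify each slot with the root of a copy of $X$ or $Y$. Let $T_1$ have $(3,3,0)$ copies of $X$ under the three children, and let $T_2$ have $(4,1,1)$. These rooted trees are not isomorphic. The two triples have equal sums and equal sums of squares. So $T_1$ and $T_2$ have equally many $XX$, $XY$ and $YY$ pairs of slots, both among siblings and among non-siblings.

Attach $T_1$ or $T_2$ to a connected graph by an edge, and eliminate the non-root vertices of all copies of $X$ and $Y$. The resulting Schur complement is the same in both cases. It is invariant under permuting the three children, and under permuting the slots of a child. By block inversion, the function
$$z\mapsto(e_u-e_v)^T(L-zI)^{-1}(e_u-e_v)$$
depends only on the positions of $u,v$ up to these symmetries, and on the types of the copies containing them. The two graphs therefore have the same multiset of these functions. Their poles and residues determine $S_f(u,v)$ for every $f$.

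Let $s=|T_1|$ and $c_0=1/s$. By Lemma 8, whp $G_1$ contains a copy of $T_1$ attached at its root by a bridge. Replace it by $T_2$. In a connected graph with more than $2s$ vertices, the $s$-vertex sides of bridges are pairwise disjoint. So the number of sides isomorphic to $T_1$ as rooted trees drops by one, and the new graph is not isomorphic to $G_1$. ∎

## 9 Conclusion

For $p\to0$ and $np\ge(1+\varepsilon)\log n$, discarding the positions of the effective resistances whp loses nothing about the isomorphism class of $G(n,p)$. No choice of filter lowers this density by more than a constant factor, even on the giant component.

The uniqueness theorem uses exact rational values. It gives neither a guarantee for coarse histograms nor an efficient reconstruction algorithm. For the giant component, the range between $\frac14\log n$ and $(1+o(1))\log n$ remains open.

## References

[1] S. Verma and Z.-L. Zhang. Hunt for the unique, stable, sparse and fast feature learning on graphs. *NIPS*, 2017.

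[2] S.-A. Xu, H. Zhou and X.-F. Pan. A method for constructing graphs with the same resistance spectrum. arXiv:2403.06096.

[3] X.-Y. Liu, X.-F. Pan, Y.-Y. Jin and L.-C. Li. Characterization of complete bipartite graphs via resistance spectra. arXiv:2512.14195.

[4] A proof of the resistance spectrum conjecture for complete bipartite graphs. arXiv:2612.35805.

[5] Z. Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047.

[6] A. J. Schwenk. Almost all trees are cospectral. *New Directions in the Theory of Graphs*, 1973.

[7] B. D. McKay. On the spectral characterisation of trees. *Ars Combinatoria* 3, 1977.

[8] N. Van de Berg and A. Van Werde. Are sparse graphs typically determined by their spectrum? arXiv:2602.22757.

[9] H. H. Nguyen and M. M. Wood. Local and global universality of random matrix cokernels. arXiv:2210.08526.

[10] H. H. Nguyen and M. M. Wood. Random integral matrices: universality of surjectivity and the cokernel. *Invent. Math.* 228, 2022.

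[11] F. Shokrieh. The monodromy pairing and discrete logarithm on the Jacobian of finite graphs. arXiv:0907.4764.

[12] M. Boutin and G. Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. *Adv. Appl. Math.* 32, 2004.

[13] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 1977.

[14] A. Ferber, V. Jain, K. Luh and W. Samotij. On the counting problem in inverse Littlewood–Offord theory. *J. London Math. Soc.* 103, 2021.

[15] E. B. Curtis, D. Ingerman and J. A. Morrow. Circular planar graphs and resistor networks. *Linear Algebra Appl.* 283, 1998.

[16] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43, 2015.

[17] T. Tao and V. Vu. *Additive Combinatorics*, Chapter 5. Cambridge University Press, 2006.
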